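\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assm}{Assumption}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\xh}{\hat{x}}
\newcommand{\ah}{\hat{\alpha}}

\title{\LARGE \bf A Direct Lyapunov Approach to \\ Two Time-Scale Pricing in Noncooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the two time-scale convergence theorem of Alpcan, Pavel, and Stefanovic. The players follow the gradients of their own costs, while a designer slowly adjusts prices to increase social welfare. The game has a compact convex action space, a positive definite Jacobian, a non-singular sensitivity to prices, and a strictly concave welfare function with an attainable inner maximum. For every time-scale ratio below an explicit threshold, the social optimum is shown to be stable and to attract every solution that stays in the domain of the game and has bounded prices. The proof differentiates one explicit function and completes one square.

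Prices are automatically bounded under linear pricing. For general pricing functions, the boundedness condition is absent from the original statement, and an example shows that the statement is false without it.
\end{abstract}

\section{Introduction} \label{sec:intro}

Prices allow the designer of a noncooperative game to move its Nash equilibrium (NE) without dictating the actions of the players. Alpcan, Pavel, and Stefanovic~\cite{aps,apscdc} developed this idea from the viewpoint of control theory. Under full information, the required prices can be read off the first order conditions. Their main convergence result~\cite[Theorem V.2]{aps} concerns the harder case in which prices are adjusted while the players are still learning. It asserts that the actions converge globally to the welfare maximum when the prices move slowly enough.

The proof in~\cite{aps} changes variables twice, separates a reduced system from a boundary-layer system, and finds a Lyapunov function for each. For their interconnection, it refers to the composite Lyapunov theory of singular perturbations~\cite{saberi}, \cite[Theorem 11.3]{khalil}. The closest and most economical later arguments come from feedback optimization. Menta et al.~\cite{menta} treat linear plants, and Hauswirth et al.~\cite[Theorem III.2]{hauswirth} nonlinear ones. The latter proof uses a converse Lyapunov theorem, a matrix lemma to select a free weight, a lemma on sublevel sets, and LaSalle's invariance principle. It also assumes that the objective has compact level sets as a function of the input, which is not among the hypotheses of~\cite{aps}. Related studies address discrete-time incentive design~\cite{liu}, a different price update~\cite{vasileiou}, and averaged stationarity bounds for bilevel flows~\cite{lee}.

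The \textbf{main contribution} of this paper is a proof that needs none of these auxiliary results. Two features of pricing games replace them. First, positive definiteness of the game Jacobian directly controls the Euclidean distance from the actions to the current NE. Second, the first order conditions express the prices as a function of the NE. Consequently, stability and convergence both reduce to the decay of one explicit function, the welfare loss at the current NE plus a multiple of the squared distance to it.

Functions of this form are not new. They belong to the composite family of~\cite{saberi}, and the idea of estimating their derivative through the actual speed of the controller is taken from~\cite{menta,hauswirth}. The threshold obtained below also agrees with the formula of~\cite{hauswirth} evaluated for the squared distance. The simplification lies in reducing the entire theorem to this one estimate.

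As an \textbf{additional contribution}, the meaning of global convergence is made precise. A game is exhibited that satisfies every assumption listed in~\cite{aps}, yet has a solution along which a price diverges and the optimum is never approached. The original statement therefore cannot be proved without a qualification. The one used here, that the prices stay bounded, excludes no solution that converges to the equilibrium.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:scope} discusses variants and limits of the theorem, and Section~\ref{sec:conclusion} concludes.

\section{Game Model and Dynamics} \label{sec:model}

There are $N$ players with joint action $x\in\Omega\subset\Real^N$. Given a price vector $\alpha$ in an admissible set $A\subset\Real^N$, player $i$ chooses $x_i$ to minimize
$$ J_i(\alpha_i,x)=\alpha_i p_i(x)-U_i(x). $$
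The social welfare is $\U:=\sum_i U_i$. Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.

\begin{assm} \label{a1}
The set $\Omega$ is convex and compact with nonempty interior, and all $p_i$ and $U_i$ are twice continuously differentiable on it.
\end{assm}

\begin{assm} \label{a2}
The set $A$ is the orthant $[0,\infty)^N$ or the closure of a bounded open set. Each $\alpha\in A$ has a NE $\T(\alpha)\in\Omega$, and $\T$ is continuously differentiable on $A$ with Jacobian $H(\alpha)$.
\end{assm}

\begin{assm} \label{a3}
The welfare $\U$ has a unique maximizer $\xh$ in $\Omega$, and $\nabla\U$ vanishes at $\xh$ and nowhere else. Moreover, $\xh=\T(\ah)$ for some $\ah\in A$.
\end{assm}

This is the setting of the class $\mathcal G2$ in~\cite{aps}, where prices range over the orthant. Compact price sets are included so that the hypotheses need only hold for the prices in use. Assumption~\ref{a3} is implied by the standing assumptions of~\cite[Section V]{aps}, namely that $\U$ is strictly concave and that its inner maximum is the NE for some price.

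The marginal costs $\partial J_i/\partial x_i$ form the vector
$$ q(\alpha,x)=P(x)\alpha-f(x), $$
where $P:=\mathrm{diag}(\partial p_i/\partial x_i)$ and $f_i:=\partial U_i/\partial x_i$. The game Jacobian $\Theta:=\partial q/\partial x$ need not be symmetric. It is called positive definite if $v^T\Theta v>0$ for all $v\neq0$.

With time-scale ratio $\epsilon>0$, the \textbf{pricing and user dynamics} of~\cite{aps} are
\begin{equation} \label{e:sys}
 \dot\alpha=H(\alpha)^T\nabla\U(x), \qquad \epsilon\,\dot x=-q(\alpha,x).
\end{equation}
As in~\cite{aps}, these equations contain no rule for the boundary. A \textit{solution} therefore means a continuously differentiable curve that satisfies~(\ref{e:sys}) and lies in $A\times\Omega$, where the game is defined. The point $(\ah,\xh)$ is an equilibrium.

\begin{prob}
For which $\epsilon$ is $(\ah,\xh)$ stable, and which solutions converge to it?
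\end{prob}

\section{Convergence on Two Time-Scales} \label{sec:main}

Let $L>0$ be a Lipschitz constant of $\nabla\U$ on $\Omega$, and define
$$ m:=\inf_{A\times\Omega}\ \min_{\|v\|=1} v^T\Theta v, \qquad h:=\sup_A\|H\|. $$

\begin{thm} \label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3}, let $H$ be non-singular on $A$ and $\Theta$ positive definite on $A\times\Omega$. Then
$$ \epsilon^*:=\frac{m}{Lh^2} $$
is positive. For $0<\epsilon<\epsilon^*$, the equilibrium $(\ah,\xh)$ of~(\ref{e:sys}) is Lyapunov stable, and every solution on $[0,\infty)$ with bounded prices converges to it.

The prices are automatically bounded if $A$ is compact, or if no $\partial p_i/\partial x_i$ vanishes anywhere on $\Omega$, as with linear pricing.
\end{thm}

\begin{proof}
Write $z:=\T(\alpha)$ and $y:=x-z$.

\textit{Constants.} For $\alpha$ in the interior of $A$, the inverse function theorem places $z$ in the interior of $\Omega$, so $q(\alpha,z)=0$. This identity and its derivative extend to $A$ by continuity:
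\begin{equation} \label{e:foc}
 P(z)\alpha=f(z), \qquad \Theta(\alpha,z)H(\alpha)=-P(z).
\end{equation}
Thus $P(z)$ is invertible and $\alpha=P(z)^{-1}f(z)$, which gives the last assertion of the theorem.

If $A$ is compact, then $m>0$ by continuity. On the orthant, $v^T\Theta(s\alpha,x)v$ is affine in $s$ and positive for all $s\geq0$, hence nondecreasing. The infimum is then attained on $\{0\}\times\Omega$, and again $m>0$. By~(\ref{e:foc}), $h\leq\max_\Omega\|P\|/m$, so $\epsilon^*>0$.

\textit{Decrease.} Define
$$ W:=\U(\xh)-\U(z)+\frac L2\|y\|^2\ \geq 0. $$
Since $\dot z=H\dot\alpha$,
$$ \dot W=-\big(\nabla\U(z)+Ly\big)^TH\dot\alpha-\frac L\epsilon\,y^Tq(\alpha,x). $$
The vector in parentheses is within $2L\|y\|$ of $\nabla\U(x)$, and $\nabla\U(x)^TH\dot\alpha=\|\dot\alpha\|^2$. Integrating from $z$ to $x$, as in~\cite{rosen}, gives
\begin{equation} \label{e:mono}
 y^Tq(\alpha,x)=\int_0^1 y^T\Theta(\alpha,z+sy)\,y\,ds\geq m\|y\|^2.
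\end{equation}
Therefore
\begin{align}
 \dot W&\leq-\|\dot\alpha\|^2+2Lh\|y\|\|\dot\alpha\|-\frac{Lm}{\epsilon}\|y\|^2 \nonumber\\
 &=-\big(\|\dot\alpha\|-Lh\|y\|\big)^2-Lm\Big(\frac1\epsilon-\frac1{\epsilon^*}\Big)\|y\|^2, \label{e:key}
\end{align}
and $W$ is nonincreasing.

\textit{Stability.} The function $W$ is continuous and vanishes at $(\ah,\xh)$. Conversely, $W\to0$ forces $z\to\xh$, because $\xh$ is the unique maximizer on a compact set. It then forces $x=z+y\to\xh$ and $\alpha=P(z)^{-1}f(z)\to\ah$. As $W$ is nonincreasing, the equilibrium is stable.

\textit{Convergence.} Since $W\geq0$, the right side of~(\ref{e:key}) is integrable on $[0,\infty)$, so it tends to zero along some times $t_k\to\infty$. Along these times, $y\to0$ and $\dot\alpha\to0$. If the prices are bounded, a subsequence of the states converges to a point $(\bar\alpha,\bar x)\in A\times\Omega$ with
$$ \bar x=\T(\bar\alpha), \qquad H(\bar\alpha)^T\nabla\U(\bar x)=0. $$
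Hence $\bar x=\xh$, and $W\to0$ along the subsequence. By monotonicity, $W(t)\to0$, so $(\alpha,x)\to(\ah,\xh)$.
\end{proof}

\begin{rem}
Suppose that $\ah$ is an interior point of $A$. By stability, solutions starting near $(\ah,\xh)$ remain in a compact subset of the interior of $A\times\Omega$. They extend to all $t\geq0$ and have bounded prices. Thus asymptotic stability, which is the conclusion reached at the end of the proof in~\cite{aps}, holds with no condition on the solutions.
\end{rem}

\begin{rem}
If the players are kept in $\Omega$ by projection, then $q$ is replaced in~(\ref{e:sys}) by $q+n$, where $n$ lies in the outward normal cone of $\Omega$ at $x$. Convexity gives $y^Tn\geq0$. Hence~(\ref{e:key}) holds almost everywhere along absolutely continuous solutions, and the conclusions are unchanged.
\end{rem}

\section{Scope of the Convergence Theorem} \label{sec:scope}

\subsection{Instantaneous Play and Unconstrained Games}

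The same proof covers players who are always at equilibrium, which is the setting of~\cite[Theorem V.1]{aps}.

\begin{cor} \label{cor:reduced}
Under the hypotheses of Theorem~\ref{thm:main}, $\ah$ is a stable equilibrium of $\dot\alpha=H(\alpha)^T\nabla\U(\T(\alpha))$, and every bounded solution $\alpha:[0,\infty)\to A$ converges to it.
\end{cor}

\begin{proof}
Here $y=0$ and $\dot W=-\|\dot\alpha\|^2$. The last two steps of the preceding proof apply unchanged.
\end{proof}

When actions and prices are unconstrained and the constants are uniform, no condition on the solutions is needed.

\begin{cor} \label{cor:free}
Let $A=\Omega=\Real^N$. Suppose that all $p_i$ and $U_i$ are twice continuously differentiable, $\T$ is continuously differentiable with non-singular Jacobian, and $m>0$. Suppose also that $\U$ is strictly concave, with a maximizer $\xh$ and an $L$-Lipschitz gradient. Then $\epsilon^*>0$, and for $0<\epsilon<\epsilon^*$ the system~(\ref{e:sys}) has a globally asymptotically stable equilibrium $(\ah,\xh)$.
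\end{cor}

\begin{proof}
The function $v^T\Theta v$ is affine in $\alpha$ and nonnegative on $\Real^N$. The coefficient of $\alpha_i$, which is $v_i\,v^T\nabla(\partial p_i/\partial x_i)$, must therefore vanish for all $v$. So $P$ is constant. By~(\ref{e:foc}), it is invertible and $h\leq\|P\|/m$. By~(\ref{e:mono}), $\ah:=P^{-1}f(\xh)$ satisfies $\T(\ah)=\xh$.

Inequality~(\ref{e:key}) holds as before. A concave function on $\Real^N$ with a unique maximizer has compact superlevel sets, so $W(t)\leq W(0)$ bounds $z$, $y$, and $\alpha=P^{-1}f(z)$. All solutions are therefore bounded and extend to $[0,\infty)$. The last two steps of the proof of Theorem~\ref{thm:main} now apply.
\end{proof}

\begin{rem}
For compact $\Omega$, the hypotheses on $H$ and $\Theta$ cannot hold on all of $A=\Real^N$. The matrix $P$ would again be constant and invertible, making $\alpha=P^{-1}f(\T(\alpha))$ bounded on $\Real^N$. Nothing is lost by omitting this case from Assumption~\ref{a2}.
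\end{rem}

\subsection{Necessity of the Conditions}

The first example shows that boundedness of the prices cannot be dropped. The second shows that $\epsilon^*$ cannot be enlarged by any universal factor. Neither is used in the proofs above.

\subsection*{Example 1}

Let $\Omega=[-2,2]^3$, $A=[0,\infty)^3$, and $p_i=x_i^2/2$. With $\varphi(s):=s^4/32$ and $\xi:=2^{10}x_1$, define
\begin{align*}
 \U&=-K\big[(\xi-1)^2+(x_2-\xi+\tfrac12)^2\big]+\tfrac12(x_3-x_3^2),\\
 U_1&=x_1\varphi(x_2)-\tfrac12x_1^2-2x_2^2,\\
 U_2&=x_2-\tfrac12x_2^2-\tfrac12x_3,\\
 U_3&=\U-U_1-U_2.
\end{align*}
On $\Omega$, one has $|\varphi'(x_2)|\leq1$ and $x_1\varphi''(x_2)\leq3$, so $U_1$ is concave, as is $U_2$. Fix $K\geq2$ large enough that $U_3$ is concave too. The welfare is strictly concave with maximizer $\xh=(2^{-10},\frac12,\frac12)$.

The marginal costs are
\begin{align*}
 q_1&=(1+\alpha_1)x_1-\varphi(x_2),\\
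 q_i&=(1+\alpha_i)x_i-1, \qquad i=2,3.
\end{align*}
Hence $v^T\Theta v\geq\|v\|^2-|v_1v_2|\geq\|v\|^2/2$. The unique NE $z=\T(\alpha)$ is the inner point
$$ z_1=\frac{\varphi(z_2)}{1+\alpha_1},\quad z_2=\frac1{1+\alpha_2},\quad z_3=\frac1{1+\alpha_3}. $$
The matrix $H$ is triangular with nonzero diagonal, and $\xh=\T(1,1,1)$. The game is thus of class $\mathcal G2$ and meets all hypotheses of Theorem~\ref{thm:main}.

Let $C:=\max_\Omega|\partial\U/\partial x_1|$. Since $\partial\U/\partial x_2=-K$ at $x_1=x_2=0$, there is a $\delta\in(0,\frac12)$ such that
$$ \frac{\partial\U}{\partial x_2}+C\delta^3\leq-1 \quad\text{for } (x_1,x_2)\in[0,\delta]^2. $$
Take any $\epsilon>0$, and start~(\ref{e:sys}) at $x=(0,0,\frac12)$ and $\alpha=(C,1/\delta,1)$. The pair $(\alpha_3,x_3)$ remains constant.

As long as $\alpha_1>0$ and $z_2<\delta$, the action $x_2$ moves toward $z_2$, and $x_1$ moves toward $\varphi(x_2)/(1+\alpha_1)$. So $(x_1,x_2)$ stays in $[0,\delta]^2$. During this time,
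\begin{align*}
 \dot z_2&=z_2^4\Big(\frac{\partial\U}{\partial x_2}(x)+\frac{\varphi'(z_2)}{1+\alpha_1}\frac{\partial\U}{\partial x_1}(x)\Big)\leq-z_2^4,\\
 |\dot\alpha_1|&=\frac{\varphi(z_2)}{(1+\alpha_1)^2}\Big|\frac{\partial\U}{\partial x_1}(x)\Big|\leq Cz_2^4\leq-C\dot z_2.
\end{align*}
It follows that $z_2$ decreases and $\alpha_1\geq C(1-\delta)$, so neither condition ever fails. Since $\dot\alpha$ is bounded, the solution exists in $A\times\Omega$ for all $t\geq0$.

Along this solution, $z_2\to0$ and $\alpha_2\to\infty$, while $x_2\leq\delta<\xh_2$ at all times. The same estimates hold when $x=\T(\alpha)$. Hence Theorems V.1 and V.2 of~\cite{aps} both fail for this game if they are read as covering all solutions.

\subsection*{Example 2}

Let $A$ and $\Omega$ be the closed unit disc in $\Real^2$, let $p_i=x_i$, and for $\omega>0$ let
$$ U_1=-\tfrac12x_1^2+\omega x_1x_2, \qquad U_2=-\tfrac12x_2^2-\omega x_1x_2. $$
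Identify $\Real^2$ with $\mathbb C$, and put $\theta:=1+\mathrm i\omega$. Then $q=\alpha+\theta x$, $\T(\alpha)=-\alpha/\theta$, and $\nabla\U=-x$. Thus $m=L=1$ and $\epsilon^*=|\theta|^2$. Eliminating $\alpha$ from~(\ref{e:sys}) gives
$$ \epsilon\,\ddot x+\theta\dot x+x/\bar\theta=0. $$
For $\epsilon=(1+\omega^{-2})\epsilon^*$, this equation has the periodic solutions $x=r\exp(-\mathrm i\omega t/|\theta|^2)$, and $(\alpha,x)$ stays in $A\times\Omega$ when $r>0$ is small. Since $\omega$ can be arbitrarily large, Theorem~\ref{thm:main} is false with $c\,\epsilon^*$ in place of $\epsilon^*$ for every constant $c>1$.

\section{Conclusion} \label{sec:conclusion}

The two time-scale theorem of~\cite{aps} has been derived from the first order conditions and a single differential inequality, without singular perturbation theory, a converse Lyapunov theorem, or the invariance principle. Under its hypotheses and for $\epsilon<\epsilon^*$, a solution that stays in the domain of the game converges to the optimal equilibrium exactly when its prices are bounded. Linear pricing guarantees this boundedness, whereas quadratic pricing does not.

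One direction for further work is to find price updates that prevent the divergence in Example~1. Another is to extend~(\ref{e:key}) to a designer who has only a delayed or inexact estimate of $H$.

\end{document}
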